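# Exponential Lower Bounds under SETH for Variants of the Trust-Region Subproblem

Claude

*Autonomous unpublished manuscript*

## Abstract

Bienstock and Michalka gave a face-enumeration algorithm for the problem

$$\begin{array}{lll}\min & x^TQx+c^Tx &\\ \text{s.t.} & \|x-\mu_h\|\le r_h, & h\in S,\\ & \|x-\mu_h\|\ge r_h, & h\in K,\\ & x\in P,\end{array}$$

in which $P\subseteq\mathbb R^n$ is described by $m$ linear inequalities. We ask how much of the enumeration can be avoided. All of our lower bounds assume the Strong Exponential Time Hypothesis (SETH), and running times are stated up to polynomial factors.

We prove that the problem cannot be solved in time $1.493^m$, even with a single ball, where enumeration takes time $2^m$. For four related questions we determine the optimal exponential rate:

- $2^n$ for maximizing the norm over a combinatorial $n$-cube;
- $\varphi^m$, where $\varphi$ is the golden ratio, for deciding whether a ball contains a vertex of $P$;
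- $2^m$ for deciding whether a ball meets a face of $P$ of a given dimension;
- $2^n$ for cardinality-constrained convex quadratic minimization, even with no linear constraints and $Q$ close to the identity.

## 1 Introduction

A nonconvex quadratic can be minimized over a Euclidean ball in polynomial time. This is the trust-region subproblem. It remains tractable after adding one linear inequality (Sturm and Zhang [20]), two parallel ones (Ye and Zhang [23], Burer and Anstreicher [6]), or any number of inequalities of which no two are tight at a common feasible point (Burer and Yang [7]).

Bienstock and Michalka [4] placed these results in a common framework. They studied

$$(1.1)\qquad \mathcal T:\quad \min\{x^TQx+c^Tx \,:\, \|x-\mu_h\|\le r_h\ (h\in S),\ \ \|x-\mu_h\|\ge r_h\ (h\in K),\ \ x\in P\},$$

where $P=\{x\in\mathbb R^n: a_i^Tx\le b_i,\ 1\le i\le m\}$. In their terminology the *type* of an instance is $(|S|,|K|)$, and a face of $P$ is *intersecting* if it meets the intersection of the balls indexed by $S$.

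For each fixed type with $S\ne\emptyset$, their algorithm is polynomial in the input size and the number of intersecting faces. For $S=\emptyset$ it is polynomial when $|K|$ and $m$ are fixed. In particular, type $(1,0)$ is solved in time $O^*(2^m)$, where $O^*$ hides a polynomial factor. For type $(0,1)$ they decide feasibility by listing the vertices of $P$, which can be done in time $O^*(\varphi^m)$ with $\varphi=(1+\sqrt5)/2$.

The usual hardness proofs indicate that some exponential dependence on $m$ is necessary. They do not show that an algorithm running in time $O^*(1.01^m)$, say, would contradict SETH. Our first result does.

**Theorem 1.** *Assume SETH.*

*(a) For no fixed type can $\mathcal T$ be solved in time $O^*(1.493^m)$, even when $Q=-I$ and $c=0$. For type $(0,1)$ this also holds with a zero objective.*

*(b) When $m=0$, problem $\mathcal T$ cannot be solved in time $O^*(1.493^{|S|})$ for $K=\emptyset$, nor in time $O^*(1.493^{|K|})$ for $|S|=1$.*

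*(c) Copositivity of a rational matrix of order $m$ cannot be decided in time $O^*(1.493^m)$.*

We do not know whether the base in Theorem 1 can be raised to meet the upper bounds. Our other three theorems are tight. The first of them, from which Theorem 1 is derived, needs a definition.

**Definition 1.1.** *A full-dimensional rational polytope $B\subseteq\mathbb R^d$, $d\ge1$, is* **inscribed** *if all its vertices lie on the boundary of an ellipsoid with rational data.*

**Theorem 2.** *Assume SETH. Fix $\delta>0$ and an inscribed polytope $B$ with $q$ vertices. Over polytopes $P$ combinatorially equivalent to $B^t$, the norm can be maximized in time $O^*(q^t)$, but not in time $O^*((q-\delta)^t)$. In particular, norm maximization over combinatorial $n$-cubes has no $O^*((2-\delta)^n)$ algorithm.*

The algorithm of [4] begins by computing the intersecting faces. Two simple questions about these faces already cost as much as enumeration.

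**Theorem 3.** *Assume SETH, fix $\delta>0$, and let the only ball be the unit ball.*

*(a) Whether $P$ has an intersecting vertex can be decided in time $O^*(\varphi^m)$, but not in time $O^*((\varphi-\delta)^m)$.*

*(b) Whether $P$ has an intersecting face of a given dimension can be decided in time $O^*(2^m)$, but not in time $O^*((2-\delta)^m)$. The lower bound holds even for translated simplicial cones and dimension $m/2$.*

Finally, a main motivation in [4] for the constraints indexed by $K$ is cardinality-constrained convex quadratic programming. For that problem, trying every support is essentially optimal at every fixed density.

**Theorem 4.** *Assume SETH. Fix $\delta>0$ and a rational $\gamma\in(0,1)$. The problem*

$$(1.2)\qquad \min\{x^TQx+c^Tx \,:\, x\in\mathbb R^n,\ \|x\|_0\le\gamma n\},\qquad \gamma n\in\mathbb Z,$$

*cannot be solved in time $O^*\big(\binom n{\gamma n}^{1-\delta}\big)$, even when all eigenvalues of $Q$ lie in $[1-\delta,1+\delta]$. In particular, for $\gamma=1/2$ it has no $O^*((2-\delta)^n)$ algorithm.*

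Section 2 discusses earlier lower bounds and the ideas we borrow. Section 3 fixes conventions and outlines the reduction, which is carried out in Section 4. Two routine lemmas and the upper bounds are proved in the Appendix.

## 2 Background: exponential lower bounds for quadratic problems

Hardness of nonconvex quadratic programming is normally derived from independent set, by the Motzkin–Straus theorem [18], or from a quadratic Boolean problem such as MAX-2-SAT. No bound $\lambda^n$ with an explicit $\lambda>1$ is known to follow from SETH for these source problems. Belova, Golovnev, Kulikov, Mihajlin and Sharipov [3] showed that proving one by a deterministic fine-grained reduction would imply new circuit lower bounds. We know of no earlier explicit base under SETH for quadratic programming with $m$ inequalities.

The closest earlier lower bound for norm maximization is due to Knauer, König and Werner [15]. Under the Exponential Time Hypothesis they exclude time $m^{o(n)}$. They start with a product of polygons inscribed in a circle, and add inequalities to remove forbidden pairs of vertices. We also start with a product, but we cannot afford one inequality per clause. In the instances that SETH provides, the ratio of clauses to variables is not bounded by any absolute constant.

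For (1.2), also known as sparse linear regression, Gupte and Vaikuntanathan [9] showed that exhaustive search is optimal under conjectures on weighted cliques or on the closest vector problem. Their bounds under SETH concern norms other than the Euclidean norm.

Our construction stores the clauses in the slopes of the facets, and so adds neither variables nor inequalities. The polytopes are relatives of the Klee–Minty cubes [13] and of the deformed products of Amenta and Ziegler [1]. We pack many Boolean tests into one number by the Chinese remainder theorem and then try every acceptable value of that number. This device comes from the dimension reductions for orthogonal vectors of Williams [22] and Chen [8], recently sharpened by Saha, Xu and Ye [19]. The new step is a deformation that evaluates clauses of any fixed width while keeping *every* vertex exactly on one ellipsoid.

The constant in Theorem 1 is $15120^{1/24}$, rounded down. The same number appears in the work of Bomze, Schachinger and Ullrich [5] on counting strict local solutions of standard quadratic programs. We obtain it from a transportation polytope of a kind whose vertices were counted by Klee and Witzgall [14].

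## 3 Basics

All data are rational, and $L$ is their total bit length. To *solve* $\mathcal T$ to tolerance $\epsilon$ is to do one of two things: correctly declare the instance infeasible, or return a point that violates each constraint by at most $\epsilon$ and has value at most $\epsilon$ above the optimum. In (1.2) the cardinality constraint must hold exactly. The notation $O^*$ hides a polynomial in $L$ and $\log\epsilon^{-1}$. We take $\delta$ to be small, and write $[q]=\{1,\dots,q\}$.

Tolerances are handled by Hoffman's bound [10]: a point that violates each inequality of a nonempty rational polyhedron by at most $\epsilon$ lies within distance $2^{\mathrm{poly}(L)}\epsilon$ of that polyhedron.

SETH [11] asserts that for every $\delta>0$ there is a $k$ such that $k$-SAT on $N$ variables has no $O((2-\delta)^N)$ algorithm. We use it in the following form.

**Definition 3.1.** *A* **$(q,k,\Delta)$-system** *has variables $u_1,\dots,u_t\in[q]$ and a list of clauses. A clause consists of indices $i_1<\dots<i_k$ and a pattern $(\pi_1,\dots,\pi_k)\in[q]^k$. It is violated if $u_{i_h}=\pi_h$ for every $h$. Each index belongs to at most $\Delta$ clauses. A solution is a vector $u\in[q]^t$ that violates no clause.*

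**Lemma 3.2.** *Assume SETH. For every $q\ge2$ and $\delta>0$ there are $k\ge2$ and $\Delta$ such that solvability of $(q,k,\Delta)$-systems cannot be decided in time $O^*((q-\delta)^t)$.*

Statements of this kind are standard; see for instance [16]. We also need to turn ellipsoids into balls using rational arithmetic.

**Lemma 3.3.** *Let $F$ be a strictly convex rational quadratic on $\mathbb R^n$, and let $F^-<F^+$ be rationals with $\min_{\mathbb R^n}F\le F^-$. In polynomial time one can compute a rational $\eta>0$ and an invertible rational affine map $\mathcal L$ such that*

$$F(z)\le F^-\ \Rightarrow\ \|\mathcal L(z)\|^2\le1-\eta,\qquad F(z)\ge F^+\ \Rightarrow\ \|\mathcal L(z)\|^2\ge1+\eta .$$

**Remark.** We apply Lemma 3.3 only to decide between two alternatives, one of which implies that $F(z)\le F^-$ for some $z$. If $\min_{\mathbb R^n}F>F^-$, which is easy to test, the answer is already known. We may therefore always assume the hypothesis of the lemma.

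The reduction has two stages. First we associate a number $\psi(u)$ with each assignment $u$. It is computed by a recurrence that reads each $u_i$ once, and its integer part reveals whether $u$ is a solution. Then we realize the assignments as vertices of a polytope, or as sparse vectors, in such a way that $\psi$ becomes an affine function.

## 4 Main construction

Throughout this section we are given a $(q,k,\Delta)$-system with $t\ge k\ge2$. The numbers $q,k,\Delta$ are constants, and the degrees of polynomial bounds may depend on them.

### 4.1 Preliminaries.

Fix distinct integers $\beta_1,\dots,\beta_q$, independent of $t$, and an integer $\lambda_0>\max_\sigma|\beta_\sigma|$ that is polynomially bounded in $t$. They will be specified in each application.

Color the clauses so that clauses of the same color have disjoint index sets and the same pattern. A greedy coloring, refined by pattern, uses at most $k\Delta q^k$ colors. For the colors $s$ choose distinct primes $p_s=O(t)$, each larger than $t$ and than every $|\beta_\sigma-\beta_{\sigma'}|$. Let $M=\prod_s p_s$.

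By the Chinese remainder theorem we can choose the following integers.

- For $j<i$, an integer $e_{ij}\in[0,M)$. Modulo $p_s$ it equals $1$ if $j$ and $i$ are consecutive indices of a clause of color $s$, and $0$ otherwise.
- For each $i\in[t]$, an integer $\lambda_i\in[\lambda_0,\lambda_0+M)$. It satisfies $\lambda_i\equiv\beta_{\pi_h}\pmod{p_s}$ whenever $i$ is the $h^{th}$ index of a clause with color $s$ and pattern $\pi$.

The conditions on $\lambda_i$ are consistent because $i$ lies in at most one clause of each color. Define the positive integers

$$W_i=\prod_{\sigma\in[q]}(\lambda_i-\beta_\sigma),\qquad \omega_i(\sigma)=\frac{W_i}{\lambda_i-\beta_\sigma},$$

$$R=\max\{M,\lambda_0,W_1,\dots,W_t\},\qquad Y=tR^2,\qquad E=8MY^{k+1}.$$

All of them are polynomially bounded in $t$. For a vector $\xi\in\mathbb R^t$ put

$$w_i(\xi)=1+E^{-1}\sum_{j<i}e_{ij}\xi_j .$$

For $u\in[q]^t$ define $\xi(u)$ recursively, and then $\psi(u)$, by

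$$(4.3)\qquad \xi_i(u)=\omega_i(u_i)\,w_i(\xi(u)),\qquad \psi(u)=E^{k-1}\sum_{i=1}^t\xi_i(u).$$

**Lemma 4.1.** *For every $u$ there is an integer $Z(u)\in[0,E^k]$ with $Z(u)\le\psi(u)\le Z(u)+1/4$. Moreover, $u$ is a solution if and only if $M$ divides $Z(u)$.*

*Proof.* Unrolling (4.3) gives $\psi(u)=\sum_{h=0}^{t-1}E^{k-1-h}N_h$, where

$$N_h=\sum_{i_0<\dots<i_h}\ \prod_{l=0}^h\omega_{i_l}(u_{i_l})\prod_{l=1}^h e_{i_li_{l-1}} .$$

Each $N_h$ is an integer with $0\le N_h\le Y^{h+1}$. Let $Z(u)=\sum_{h<k}E^{k-1-h}N_h$. Since $Y/E\le1/2$,

$$Z(u)\le2YE^{k-1}\le E^k,\qquad 0\le\psi(u)-Z(u)\le 2Y^{k+1}/E\le1/4 .$$

As $M$ divides $E$, we have $Z(u)\equiv N_{k-1}\pmod M$.

Fix a color $s$, with pattern $\pi$, and reduce $N_{k-1}$ modulo $p_s$. A term survives only if each two consecutive indices in it are consecutive in a clause of color $s$. These clauses are disjoint and have exactly $k$ indices. So the indices of a surviving term are those of one such clause, and its factors $e_{ij}$ are all congruent to $1$.

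Let $i$ be the $h^{th}$ index of that clause. By the choice of $\lambda_i$,

$$\omega_i(u_i)\equiv\prod_{\sigma\ne u_i}(\beta_{\pi_h}-\beta_\sigma)\pmod{p_s}.$$

This is zero if $u_i\ne\pi_h$. Otherwise it is a nonzero residue depending only on $\pi_h$. Hence, modulo $p_s$, the number $N_{k-1}$ is a nonzero constant times the number of violated clauses of color $s$. That number is at most $t<p_s$. Thus $p_s$ divides $Z(u)$ exactly when no clause of color $s$ is violated. ∎

Call the multiples of $M$ in $[0,E^k]$ *targets*, and say that $u$ *hits* the target $\tau$ if $Z(u)=\tau$. There are polynomially many targets, and the system is solvable if and only if some target is hit. Furthermore,

$$(4.4)\qquad |\psi(u)-\tau|\le\tfrac14\ \text{ if $u$ hits $\tau$},\qquad |\psi(u)-\tau|\ge\tfrac34\ \text{ otherwise.}$$

By Lemma 3.2, to contradict SETH it suffices to decide whether a given target is hit in time $O^*((q-\delta)^t)$, with $\delta>0$ independent of $k$ and $\Delta$.

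### 4.2 The polytope.

Let $B=\{y\in\mathbb R^d:Gy\le g\}$ be a full-dimensional rational polytope, $d\ge1$, given by its $f$ facet inequalities. Let $v_1,\dots,v_q$ be its vertices. Choose $\beta\in\mathbb Q^d$ so that the numbers $\beta_\sigma=\beta^Tv_\sigma$ are distinct integers, and apply Section 4.1.

For $z=(z_1,\dots,z_t)\in(\mathbb R^d)^t$, define affine functions recursively by

$$(4.5)\qquad \xi_i(z)=\frac{\beta^Tz_i+W_i\,w_i(\xi(z))}{\lambda_i},\qquad \psi(z)=E^{k-1}\sum_i\xi_i(z).$$

Our polytope is

$$P_B=\{z\in\mathbb R^{dt} \,:\, Gz_i\le\xi_i(z)\,g,\quad 1\le i\le t\}.$$

It has $ft$ inequalities and can be written down in polynomial time.

**Lemma 4.2.** *$P_B$ is a polytope combinatorially equivalent to $B^t$. Its vertices are the points $z(u)$, $u\in[q]^t$, with $z_i(u)=\xi_i(u)v_{u_i}$. At these points $\xi_i(z(u))=\xi_i(u)$, and so $\psi(z(u))=\psi(u)$.*

*Proof.* Since $B$ is bounded and full-dimensional, the solutions $(\xi_i,z_i)$ of $Gz_i\le\xi_ig$ are exactly the pairs $(\xi_i,\xi_iy_i)$ with $\xi_i\ge0$ and $y_i\in B$.

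Let $z\in P_B$. Every $\xi_j(z)$ is nonnegative, so $w_i\ge1$. By (4.5), $\xi_i$ and $z_i$ cannot both vanish. Hence $\xi_i>0$ and $y_i=z_i/\xi_i\in B$. Equation (4.5) now reads

$$(4.6)\qquad \xi_i=\frac{W_i}{\lambda_i-\beta^Ty_i}\,w_i(\xi),\qquad z_i=\xi_iy_i .$$

The denominators are positive on $B$, by the choice of $\lambda_0$. Conversely, for any $y\in B^t$ the recursion (4.6) produces a point of $P_B$.

Thus $y\mapsto z$ is a continuous bijection from $B^t$ to $P_B$. It preserves the set of tight inequalities, and therefore induces an isomorphism of face lattices. When $y_i=v_{u_i}$ for all $i$, recursion (4.6) is (4.3). ∎

### 4.3 The case where $B$ is inscribed.

Translate $B$ so that $v_\sigma^THv_\sigma=1$ for all $\sigma$, where $H$ is rational and positive definite. Write $\|y\|_H^2=y^THy$ and $\|z\|_H^2=\sum_i\|z_i\|_H^2$. Choose the constant $\lambda_0$ so that $|\beta^Ty|\le\lambda_0\|y\|_H/4$ for all $y\in\mathbb R^d$. For a target $\tau$, put

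$$F_\tau(z)=tE^{2k-2}\big(\|z\|_H^2-\|\xi(z)\|^2\big)-(\psi(z)-\tau)^2 .$$

**Lemma 4.3.** *$F_\tau$ is strictly convex. Its maximum over $P_B$ is at least $-1/16$ if $\tau$ is hit, and at most $-9/16$ otherwise.*

*Proof.* Let $\dot z$ be a direction and $\dot\xi$ the corresponding change in $\xi(z)$. By (4.5),

$$|\dot\xi_i|\le\tfrac14\|\dot z_i\|_H+\frac{R^2}{E}\sum_j|\dot\xi_j| .$$

Taking norms gives $\|\dot\xi\|\le\frac14\|\dot z\|_H+(Y/E)\|\dot\xi\|$, and hence $\|\dot\xi\|\le\frac12\|\dot z\|_H$. The quadratic part of $F_\tau$, divided by $tE^{2k-2}$, is

$$\|\dot z\|_H^2-\|\dot\xi\|^2-\frac1t\Big(\sum_i\dot\xi_i\Big)^2\ \ge\ \|\dot z\|_H^2-2\|\dot\xi\|^2\ \ge\ \tfrac12\|\dot z\|_H^2 .$$

So $F_\tau$ is strictly convex, and its maximum is attained at a vertex.

By Lemma 4.2, $\|z_i(u)\|_H=\xi_i(u)$ for every $i$. Therefore $F_\tau(z(u))=-(\psi(u)-\tau)^2$, and (4.4) completes the proof. ∎

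Apply Lemma 3.3 with $F^-=-9/16$ and $F^+=-1/16$, and let $P=\mathcal L(P_B)$. We obtain:

**Corollary 4.4.** *Assume SETH, and let $B$ be inscribed, with $q$ vertices and $f$ facets. Consider the following promise problem. The input is a rational $\eta>0$ and a full-dimensional polytope $P$, combinatorially equivalent to $B^t$ and given by $ft$ inequalities. The task is to decide whether*

$$(4.7)\qquad \max_{x\in P}\|x\|^2\ge1+\eta\qquad\text{or}\qquad\max_{x\in P}\|x\|^2\le1-\eta .$$

*For no $\delta>0$ can this be done in time $O^*((q-\delta)^t)$.*

By Hoffman's bound, maximizing the norm to tolerance $2^{-\mathrm{poly}(L)}$ decides (4.7). This proves the lower bound in Theorem 2. The statement about cubes is the case $B=[-1,1]$.

**Remark.** For $B=[-1,1]$ take $H=\beta=1$ and use $\xi$ as the coordinate vector. Then $P_B$ is defined by

$$|\lambda_i\xi_i-W_iw_i(\xi)|\le\xi_i,\qquad 1\le i\le t.$$

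After scaling, these inequalities and $F_\tau$ have polynomially bounded integer coefficients. Over the *standard* cube, a convex quadratic with such coefficients can be maximized in time $O^*(1.74^n)$ by the algorithm of Williams [21]. Under SETH, tilting the facets rules out any such exponential saving.

**Remark.** If $B$ is an inscribed $q$-gon, then $P$ has $(2q+1)^t$ nonempty faces. Taking $q$ large and a ball containing $P$, we see that under SETH the number of intersecting faces cannot enter the running time for type $(1,0)$ with an exponent smaller than one.

### 4.4 An inscribed polytope with many vertices.

**Lemma 4.5.** *Let $B$ consist of the nonnegative $8\times3$ matrices with all row sums $3$ and all column sums $8$. In rational coordinates on its affine hull, $B$ is inscribed. It has at most $24$ facets and exactly $15120$ vertices.*

*Proof.* The vertices of a transportation polytope are the feasible matrices whose support is a forest in the bipartite graph of rows and columns. They are integral when the margins are. A component with $r$ rows and $r'$ columns satisfies $3r=8r'$. So the forest is a spanning tree and has ten edges.

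There are two possibilities: one row has three nonzero entries, or two rows have two each. All other rows contain a single entry $3$. In the first case the exceptional row is $(1,1,1)$, and every column sum is $1$ modulo $3$. This is impossible.

In the second case each exceptional row has nonzero entries $1$ and $2$. The two rows share exactly one column, since the support has no cycle. Each unshared column must receive the entry $2$, and the shared column receives $1+1$. The six remaining rows then supply two entries $3$ to each column.

Every matrix of this form is feasible and has a tree as its support. The number of them is

$$3\cdot(8\cdot7)\cdot\frac{6!}{2!\,2!\,2!}=15120 .$$

Each is at squared Euclidean distance $40$ from the all-ones matrix, which lies in $B$. ∎

*Proof of Theorem 1.* We have $1.493^{24}<15100$. By Corollary 4.4 and Lemma 4.5, problem (4.7) for polytopes with $m$ inequalities cannot be decided in time $O^*(1.493^m)$. We reduce it to each problem in the theorem. Let $\rho$ be an integer of polynomial bit length with $\|x\|\le\rho$ on $P$.

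(a) Minimize $-\|x\|^2$ over $P$, adding redundant ball and reverse ball constraints to obtain the required type. For the second statement, impose $\|x\|\ge1$ and use the zero objective. In the first case of (4.7) this instance is feasible. In the second it has no $\epsilon$-feasible point for a suitable $\epsilon=2^{-\mathrm{poly}(L)}$.

(b) Let $\Gamma$ be a large integer. Choose rational radii $r_i$ with

$$r_i^2-\Gamma^2\|a_i\|^2-2\Gamma b_i\in[\rho^2,\rho^2+1],$$

and replace $a_i^Tx\le b_i$ by $\|x+\Gamma a_i\|\le r_i$. This gives type $(m,0)$. Alternatively, choose them with

$$r_i^2-\Gamma^2\|a_i\|^2+2\Gamma b_i\in[-1,0],$$

and use the constraints $\|x-\Gamma a_i\|\ge r_i$ together with $\|x\|\le\rho$. This gives type $(1,m)$.

Expanding the squares shows that both new feasible sets contain $P$. It also shows that, for small enough $\epsilon$, every $\epsilon$-feasible point satisfies

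$$a_i^Tx-b_i\le\frac{\rho^2+3}{2\Gamma},\qquad 1\le i\le m.$$

By Hoffman's bound we can choose $\log\Gamma$ and $\log\epsilon^{-1}$ polynomially bounded so that minimizing $-\|x\|^2$ decides (4.7).

(c) The map $(x_0,x)\mapsto s=(b_ix_0-a_i^Tx)_{i\le m}$ is injective, because $P$ is bounded and full-dimensional. Let $V\subseteq\mathbb R^m$ be its image, so that $V\cap\mathbb R^m_+$ corresponds to the cone over $P$. Let $\Phi$ be a rational quadratic form on $\mathbb R^m$, of polynomial bit length, that equals $x_0^2-\|x\|^2$ on $V$.

In the first case of (4.7), $\Phi$ is negative somewhere on $V\cap\mathbb R^m_+$. In the second, $\Phi\ge\eta x_0^2\ge2^{-\mathrm{poly}(L)}$ on the intersection of $V$ with the standard simplex. Hoffman's bound then shows that $\Phi\ge0$ at all points of the simplex within some distance $2^{-\mathrm{poly}(L)}$ of $V$. Consequently, for a suitable $\Gamma=2^{\mathrm{poly}(L)}$, the form $\Phi(s)+\Gamma\,\mathrm{dist}(s,V)^2$ is copositive exactly in the second case. ∎

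### 4.5 The case of a cardinality constraint.

We now prove Theorem 4. Let $b\ge\max\{2,1/\gamma\}$ be a large constant integer such that $\ell=b/\gamma$ is an integer; note that $\ell\le b^2$. Put $q=\binom\ell b$, and identify $[q]$ with the $b$-element subsets $\sigma$ of $[\ell]$. Write $\mathbf 1_\sigma$ for the indicator vector of $\sigma$.

With $\beta=(1,2,4,\dots,2^{\ell-1})$, the integers $\beta_\sigma=\beta^T\mathbf 1_\sigma$ are distinct. Set $n=\ell t$ and $\nu=1/(200nb^3)$. Apply Section 4.1 with $\lambda_0\ge(\|\beta\|+1)/\nu$.

For $y=(y_1,\dots,y_t)\in(\mathbb R^\ell)^t$, define the linear functions

$$\alpha_i=\frac{\mathbf 1^Ty_i}{b},\qquad \xi_i(y)=\frac{W_i}{\lambda_i}\alpha_i,\qquad\psi(y)=E^{k-1}\sum_i\xi_i(y),$$

and the quadratic

$$F_1(y)=\sum_i\big(\|y_i\|^2-b\alpha_i^2\big)+(b+1)\sum_i\Big(\alpha_i-\frac{\beta^Ty_i}{\lambda_i}-w_i(\xi(y))\Big)^2 .$$

The cardinality bound is $\gamma n=bt$. Call a set of $bt$ coordinates *balanced* if it contains $b$ coordinates from each block. The balanced sets correspond to the assignments $u\in[q]^t$.

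**Lemma 4.6.** *(a) The matrix of the quadratic part of $F_1$ has its eigenvalues in $[1-1/b,\ 1+2/(\gamma b)]$.*

*(b) If $y$ is supported in an unbalanced set of $bt$ coordinates, then $F_1(y)\ge1/(4b^2)$.*

*(c) For each assignment $u$ there is a vector $y(u)\ge0$, supported in the balanced set $u$, with $\psi(y(u))=\psi(u)$ and $F_1(y(u))=0$. Every $y$ supported in that set satisfies $F_1(y)\ge\frac12\|y-y(u)\|^2$.*

*Proof.* We compare $F_1$ with

$$F_0(y)=\sum_i\big(\|y_i\|^2-b\alpha_i^2+(b+1)(\alpha_i-1)^2\big)=\sum_i\big(\|y_i-\mathbf 1\|^2-\ell+b+(\alpha_i-1)^2\big).$$

The vector whose entries are squared in the second sum of $F_1$ has the form $\alpha-\mathbf 1-Dy$. Here $D$ is linear, and

$$\|D\|\le\frac{\|\beta\|}{\lambda_0}+\frac YE\le\frac{\|\beta\|+1}{\lambda_0}\le\nu .$$

Also $\|\alpha\|^2\le\|y\|^2/(\gamma b)\le\|y\|^2$. Expanding the squares and using $b+1\le2b$ gives

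$$(4.8)\qquad |F_1(y)-F_0(y)|\le8b\nu\,(\|y\|^2+t).$$

In the same way, the quadratic parts of $F_1$ and $F_0$ differ by at most $6b\nu\|y\|^2\le\|y\|^2/b$. The quadratic part of $F_0$ is $\|y\|^2+\|\alpha\|^2$, and (a) follows.

For (b), let the set contain $n_i$ coordinates of block $i$. The $i^{th}$ summand of $F_0$ is minimized when these coordinates have a common value, say $1+\zeta$. Its minimum is therefore

$$b-n_i+\min_\zeta\Big\{n_i\zeta^2+\Big(\frac{n_i(1+\zeta)}b-1\Big)^2\Big\}=b-n_i+\frac{(b-n_i)^2}{b^2+n_i}.$$

We have $\sum_i(b-n_i)=0$, some $n_i$ differs from $b$, and every $n_i\le\ell\le b^2$. Hence $F_0(y)\ge1/(2b^2)$. It follows that

$$\|y\|^2+t\le2\|y-\mathbf 1\|^2+3n\le2F_0(y)+5n\le12nb^2F_0(y).$$

By (4.8) and the choice of $\nu$, we get $F_1(y)\ge F_0(y)/2\ge1/(4b^2)$.

For (c), suppose $y$ is supported in the balanced set $u$. Then

$$\|y_i\|^2-b\alpha_i^2=\|y_i-\alpha_i\mathbf 1_{u_i}\|^2,$$

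so $F_1\ge0$ on this coordinate subspace. Put $y_i(u)=(\lambda_i/W_i)\,\xi_i(u)\,\mathbf 1_{u_i}$. At this point $\xi_i(y(u))=\xi_i(u)$, and by (4.3),

$$\alpha_i-\frac{\beta^Ty_i(u)}{\lambda_i}=\frac{\xi_i(u)}{\omega_i(u_i)}=w_i(\xi(u)).$$

Thus $F_1(y(u))=0$, and $y(u)$ minimizes $F_1$ on the subspace. The last assertion follows from (a). ∎

Choose a rational $\theta>0$ of polynomial bit length with $\theta\le1/(4b^2)$ and $\theta\|\nabla\psi\|^2\le1/b$. For a target $\tau$, let

$$\hat F_\tau(y)=F_1(y)+\theta\,(\psi(y)-\tau)^2 .$$

**Lemma 4.7.** *If $\tau$ is hit, some $y\ge0$ with $\|y\|_0\le bt$ has $\hat F_\tau(y)\le\theta/16$. Otherwise $\hat F_\tau(y)\ge\theta/4$ for every $y\in\mathbb R^n$ with $\|y\|_0\le bt$.*

*Proof.* If $u$ hits $\tau$, take $y=y(u)$ and use (4.4).

Now suppose $\tau$ is not hit, and extend the support of $y$ to a set of exactly $bt$ coordinates. If the set is unbalanced, Lemma 4.6(b) gives $\hat F_\tau(y)\ge\theta$. If it is the balanced set $u$, then Lemma 4.6(c) and the choice of $\theta$ give $F_1(y)\ge\theta(\psi(y)-\psi(u))^2$. Hence

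$$\hat F_\tau(y)\ge\theta\big[(\psi(y)-\psi(u))^2+(\psi(y)-\tau)^2\big]\ge\frac\theta2(\psi(u)-\tau)^2\ge\frac{9\theta}{32}.\qquad∎$$

*Proof of Theorem 4.* Up to an additive constant, $\hat F_\tau$ is an objective of the form (1.2). By Lemma 4.6(a), its matrix has all eigenvalues within $3/(\gamma b)$ of $1$. This is at most $\delta$ when $b$ is large.

Let $\mathrm h$ denote the binary entropy function. Then

$$\binom n{\gamma n}^{1-\delta}\le\big(2^{(1-\delta)\ell\,\mathrm h(\gamma)}\big)^t,\qquad q\ge\frac{2^{\ell\,\mathrm h(\gamma)}}{\ell+1}.$$

For large $b$, depending only on $\gamma$ and $\delta$, we have $2^{(1-\delta)\ell\,\mathrm h(\gamma)}<q$. By Lemma 4.7, the supposed algorithm would decide whether a target is hit in time $O^*((q-\delta')^t)$ for some $\delta'>0$. This contradicts SETH. ∎

### 4.6 Detecting intersecting faces.

It remains to prove the lower bounds in Theorem 3.

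For (a), consider the cyclic polytope with $f$ vertices in dimension $2j$, where $1\le j<f/2$. It has a rational polar with $f$ facets and $\frac f{f-j}\binom{f-j}j$ vertices [24]. The sum $\sum_j\binom{f-j}j$ is a Fibonacci number and is at least $\varphi^{f-1}$. For large $f$, a suitable $j$ therefore gives a polytope $B$ with $f$ facets and

$$q\ge\varphi^{f-1}/f>(\varphi-\delta)^f$$

vertices. This $B$ need not be inscribed.

Form $P_B$ as in Section 4.2. Choose a rational $\kappa>0$ of polynomial bit length with $\kappa\|z\|^2\le1/16$ on $P_B$, and put

$$F(z)=(\psi(z)-\tau)^2+\kappa\|z\|^2 .$$

This function is strictly convex. By (4.4), $F(z(u))\le1/8$ if $u$ hits $\tau$, and $F(z(u))\ge9/16$ otherwise. After the map of Lemma 3.3, the polytope has a vertex in the unit ball exactly when $\tau$ is hit. Since $m=ft$, an $O^*((\varphi-\delta)^m)$ algorithm would contradict SETH.

For (b), use Section 4.5 with $\gamma=1/2$ and with $b$ so large that $(2-\delta)^\ell<q$. The union of the faces of $\mathbb R^n_+$ of dimension $n/2$ is the set of nonnegative vectors with at most $bt$ nonzero entries.

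Apply Lemma 3.3 to $\hat F_\tau$ with $F^-=\theta/16$ and $F^+=\theta/4$, and let $P=\mathcal L(\mathbb R^n_+)$. This is a translated simplicial cone with $m=n=\ell t$. By Lemma 4.7, it has an intersecting face of dimension $m/2$ exactly when $\tau$ is hit. ∎

### 4.7 Summary.

Under SETH, the exponential rates in Theorems 2, 3 and 4 are exact. For $\mathcal T$ on arbitrary polyhedra a gap remains. The best base in terms of $m$ lies between $1.493$ and $2$ for type $(1,0)$, and between $1.493$ and $\varphi$ for feasibility in type $(0,1)$. By Corollary 4.4, any inscribed polytope with $q$ vertices and $f$ facets for which $q^{1/f}>15120^{1/24}$ would improve both lower bounds.

## References

[1] N. Amenta and G. M. Ziegler, Deformed products and maximal shadows of polytopes, *Contemporary Mathematics* **223** (1999), pp. 57–90.

[2] D. Avis and K. Fukuda, A pivoting algorithm for convex hulls and vertex enumeration of arrangements and polyhedra, *Discrete Comput. Geom.* **8** (1992), pp. 295–313.

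[3] T. Belova, A. Golovnev, A. S. Kulikov, I. Mihajlin and D. Sharipov, Polynomial formulations as a barrier for reduction-based hardness proofs, *Proc. SODA* (2023). arXiv:2205.07709.

[4] D. Bienstock and A. Michalka, Polynomial solvability of variants of the trust-region subproblem, *Proc. SODA* (2014), pp. 380–390.

[5] I. M. Bomze, W. Schachinger and R. Ullrich, The complexity of simple models: a study of worst and typical hard cases for the standard quadratic optimization problem, *Math. Oper. Res.* **43** (2018), pp. 651–674.

[6] S. Burer and K. M. Anstreicher, Second-order-cone constraints for extended trust-region subproblems, *SIAM J. Optim.* **23** (2013), pp. 432–451.

[7] S. Burer and B. Yang, The trust region subproblem with non-intersecting linear constraints, *Math. Programming* **149** (2015), pp. 253–264.

[8] L. Chen, On the hardness of approximate and exact (bichromatic) maximum inner product, *Theory of Computing* **16** (2020).

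[9] A. Gupte and V. Vaikuntanathan, The fine-grained hardness of sparse linear regression (2021). arXiv:2106.03131.

[10] A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* **49** (1952), pp. 263–265.

[11] R. Impagliazzo and R. Paturi, On the complexity of $k$-SAT, *J. Comput. System Sci.* **62** (2001), pp. 367–375.

[12] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, *J. Comput. System Sci.* **63** (2001), pp. 512–530.

[13] V. Klee and G. J. Minty, How good is the simplex algorithm?, in: *Inequalities III*, Academic Press (1972), pp. 159–175.

[14] V. Klee and C. Witzgall, Facets and vertices of transportation polytopes, in: *Mathematics of the Decision Sciences, Part I*, AMS (1968), pp. 257–282.

[15] C. Knauer, S. König and D. Werner, Fixed-parameter complexity and approximability of norm maximization, *Discrete Comput. Geom.* **53** (2015). arXiv:1307.6414.

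[16] M. Lampis, Finer tight bounds for coloring on clique-width, *SIAM J. Discrete Math.* **34** (2020), pp. 1538–1558.

[17] P. McMullen, The maximum numbers of faces of a convex polytope, *Mathematika* **17** (1970), pp. 179–184.

[18] T. S. Motzkin and E. G. Straus, Maxima for graphs and a new proof of a theorem of Turán, *Canad. J. Math.* **17** (1965), pp. 533–540.

[19] B. Saha, Y. Xu and C. Ye, Furthest pair requires quadratic time in superconstant dimension under SETH (2026). arXiv:2606.25887.

[20] J. Sturm and S. Zhang, On cones of nonnegative quadratic functions, *Math. Oper. Res.* **28** (2003), pp. 246–267.

[21] R. Williams, A new algorithm for optimal 2-constraint satisfaction and its implications, *Theoret. Comput. Sci.* **348** (2005), pp. 357–365.

[22] R. Williams, On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity, *Proc. SODA* (2018), pp. 1207–1215.

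[23] Y. Ye and S. Zhang, New results on quadratic minimization, *SIAM J. Optim.* **14** (2003), pp. 245–267.

[24] G. M. Ziegler, *Lectures on Polytopes*, Springer (1995).

## A Appendix – proofs

### A.1 Proof of Lemma 3.2

We use the sparsification lemma [12], in the form stated in [11]. For every $k_0$ and $\eta>0$ there is a $\Delta_0$ with the following property. In time $O^*(2^{\eta N})$, a $k_0$-CNF formula on $N$ variables can be written as a disjunction of at most $2^{\eta N}$ such formulas, in each of which every variable occurs in at most $\Delta_0$ clauses.

Suppose Lemma 3.2 fails for some $q$ and $\delta$. Take $h$ large and put $g=\lfloor h\log_2q\rfloor$, so that $(q-\delta)^h<2^g\le q^h$. Choose $\eta\in(0,1/2)$ with $(q-\delta)^{h/g}\le2^{1-2\eta}$. These choices do not depend on $k_0$.

Sparsify a given $k_0$-CNF formula, where $k_0\ge2$, and discard any resulting formula that contains an empty clause. Split the Boolean variables into groups of $g$, adding unused variables if needed. Represent each group by $h$ variables with values in $[q]$, using a fixed surjection $[q]^h\to\{0,1\}^g$. This gives $t=h\lceil N/g\rceil$ variables.

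A Boolean clause involves at most $k_0$ groups. Make this number exactly $k_0$ by adding some of the $k_0$ groups that cyclically follow one of its own. Then replace the clause by the list of all patterns on these $k=k_0h$ variables that falsify it. The result is a $(q,k,\Delta)$-system, with $\Delta$ independent of $N$, which is solvable exactly when the formula is satisfiable.

Deciding all the systems takes time $O^*(2^{\eta N}2^{(1-2\eta)N})=O^*(2^{(1-\eta)N})$. This holds for every $k_0$, contrary to SETH. ∎

### A.2 Proof of Lemma 3.3

Let $F^*=\min F$, and put

$$C=\tfrac12(F^-+F^+)-F^*>0,\qquad \nu=\frac{F^+-F^-}{2C}\in(0,1].$$

Completing squares gives, in polynomial time, a representation

$$F=F^*+C\sum_{i=1}^n d_i\,l_i^2 .$$

Here the $d_i$ are positive rationals and $(l_1,\dots,l_n)$ is an invertible rational affine map. The conditions $F\le F^-$ and $F\ge F^+$ become $\sum_i d_il_i^2\le1-\nu$ and $\sum_i d_il_i^2\ge1+\nu$, respectively.

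Choose rationals $s_i>0$ with $d_i\le s_i^2\le(1+\nu/2)d_i$. Then $\mathcal L=(s_1l_1,\dots,s_nl_n)$ and $\eta=\nu/2$ have the required properties. ∎

### A.3 The upper bounds

*Theorem 2.* Remove redundant inequalities, and let $f$ be the number of facets of $B$. Along an edge of $B^t$ only one factor moves, so at most $f$ of the inequalities tight at an endpoint cease to be tight. The neighbors of a vertex of $P$ can therefore be found in polynomial time, by trying all sets of at most $f$ tight inequalities to release. A search of the graph of $P$ then lists its $q^t$ vertices.

*Theorem 3(a).* By the upper bound theorem [17], an $n$-polytope with $m$ facets has at most

$$\binom{m-\lceil n/2\rceil}{\lfloor n/2\rfloor}+\binom{m-\lfloor n/2\rfloor-1}{\lceil n/2\rceil-1}\ \le\ 2\max_j\binom{m-j}{j}\ \le\ 2\varphi^m$$

vertices. A pointed unbounded polyhedron can be made bounded, without losing a vertex, by one more inequality. Apply the bound to a lexicographic perturbation of $P$. Its feasible bases can be listed by pivoting, with polynomial work per basis [2], and they include a basis for every vertex of $P$.

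*Theorem 3(b).* For each of the $2^m$ sets of inequalities, compute the dimension of the face on which they are tight. Then test whether that face meets the unit ball by solving a convex quadratic program. ∎
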